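# Good deal measurement in incomplete markets with continuous prices

Claude

*Autonomous unpublished manuscript*

**A.M.S.** 91G10, 91G20, 91G70. **J.E.L.** G11, G13, G22.

**Key-words** Good deal index; Incomplete market; Conditional value at risk; Bounded discount factor; Stochastic volatility.

**Abstract.** The good deal index of Balbás, Garrido and Okhrati is the largest fall in risk that can be obtained, at no cost, with one dollar of short sales. For pricing models, its theory was developed in complete markets. We extend the duality theorem and the $CVaR$ formula to every frictionless market with continuous prices and an equivalent local martingale measure. Wealth processes are bounded, and risk measures are coherent and mean dominating, with a weakly compact sub-gradient. For the $CVaR$, the index is found by optimizing the long and the short position separately. On a standard atomless probability space, we determine the risk measures for which this separation holds in all complete markets, in all continuous markets, and in all markets. For diffusion models with $C^1$ coefficients whose factor-return covariance matrix has full row rank, we obtain the value of the short position in closed form. This gives the exact confidence level at which good deals disappear. In some usual stochastic volatility models it is lower than one.

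## 1 Introduction

An arbitrage free market may contain positions with zero price and negative risk. When the risk measure is positively homogeneous such positions can be scaled without limit, and many portfolio and insurance problems become unbounded. Balbás, Garrido and Okhrati (2016, 2019) measured these good deals by an index $\tilde N(\rho,\Pi)$, which depends on the risk measure $\rho$ and the pricing rule $\Pi$. We refer to their work as BGO and use the numbering of the 2016 version.

The main results of BGO on pricing models concern a complete market with stochastic discount factor (SDF) $z_\Pi$. Their Theorem 13 gives a dual problem for $\tilde N$. Their Theorem 19 solves it for the $CVaR_\alpha$ when $z_\Pi$ is unbounded: the index exceeds one and is the root $\mu$ of $\mathbb E(\min\{\mu z_\Pi,1/(1-\alpha)\})=1$. An incomplete model is treated by extending its pricing rule to all claims. However, an extension adds securities which cannot be traded. We will see that the true index may be close to zero while every extension gives at least $99\%$.

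Whether good deals exist is well understood in dual terms. Cherny (2008) showed that they are absent exactly when the sub-gradient of $\rho$ contains a pricing measure. Herdegen and Khan (2022) gave detailed one-period criteria, and Armstrong and Brigo (2022) treated the $CVaR$ analytically in complete and in Gaussian markets. Biagini and Pınar (2013) studied the gain-loss ratio in semimartingale markets and stressed that, in common continuous time models, every SDF is unbounded. Balbás *et al.* (2019, 2025) constructed good deals from options, most recently for the $CVaR$ and expectiles with several underlying assets. Our subject is the size of the good deal when the market is dynamic and incomplete.

The paper is organized as follows. Section 2 fixes the framework and isolates a stopping property which is shared by complete markets and by markets with continuous prices. Section 3 contains four results.

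First, Theorem 6 extends the duality theorem of BGO to all markets with the stopping property. The upper and the lower constraints of the dual problem now involve different discount factors.

Second, Theorem 8 shows that in these markets the index of the $CVaR_\alpha$ equals $\mu^*-\beta^*$, where
$$\sup_{q}\,\mathbb E\Big(\min\Big\{\mu^*q,\frac1{1-\alpha}\Big\}\Big)=1,\qquad \beta^*=\min\Big\{1,\ \frac{1}{(1-\alpha)\inf_q\|q\|_\infty}\Big\},$$
and $q$ runs over all the SDF. The two numbers are the values of a problem for the long position and an independent problem for the short one. We call this property separation.

Third, Theorem 10 gives the exact scope of separation on a standard atomless space, within the class of risk measures of Section 2. It holds in all complete markets exactly for the comonotone additive measures. It holds in all continuous markets exactly for the $CVaR$, possibly computed under an equivalent probability. It holds in all markets only for the expectation.

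Fourth, Theorem 12 computes $\inf_q\|q\|_\infty$ for factor diffusions with $C^1$ coefficients and a full rank condition. A bounded SDF can exist only if the risk premia derive from a potential, and the least bound is then explicit. The term $\mu^*$ remains the root of a scalar equation, and we do not claim a closed form for it.

Section 4 gives applications and examples, and Section 5 concludes.

## 2 Preliminaries and notations

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$ and a horizon $T$. Relations between random variables hold almost surely. A *density* is a $z\in L^1$ with $z\ge0$ and $\mathbb E(z)=1$. For $A\in\mathcal F$ we write $z(A)=\mathbb E(z1_A)$.

**Assumption 1** *The risk measure is*
$$\rho(y)=\max\{-\mathbb E(zy);\ z\in\Delta_\rho\},\qquad y\in L^\infty,\tag{1}$$
*where the sub-gradient $\Delta_\rho$ is a convex, $\sigma(L^1,L^\infty)$-compact set of densities which contains $1$.* □

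This covers the risk measures of BGO, whose sub-gradients are weakly compact in $L^2$.

For $u\in L^1$ with $u\ge1$, let $\rho_u$ be the risk measure whose sub-gradient consists of all densities $z\le u$. It is the $CVaR$ at level $1-1/\mathbb E(u)$ under the probability with density $u/\mathbb E(u)$. In particular, $u=1/(1-\alpha)$ gives the $CVaR_\alpha$, and $u=1$ gives $-\mathbb E$. The formula of Rockafellar and Uryasev (2002) reads
$$-\rho_u(w)=\max_{s\in\mathbb R}\ \{s-\mathbb E(u(s-w)^+)\}.\tag{2}$$

A *market* is a linear space $Y\subset L^\infty$ containing the constants, together with a linear pricing rule $\Pi:Y\to\mathbb R$ such that $\Pi(1)=1$. Its set of SDF is
$$\mathcal M=\{q;\ q\text{ is a density and }\mathbb E(qy)=\Pi(y)\text{ for all }y\in Y\}.$$

**Assumption 2** *There is a strictly positive $q_0\in\mathcal M$.* □

Both assumptions hold throughout the paper.

**Definition 1** *a) The market is complete if $Y=L^\infty$. In this case $\mathcal M=\{z_\Pi\}$.*

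*b) The market is continuous if it arises as follows. There is a filtration satisfying the usual conditions, and a continuous $\mathbb R^d$-valued semimartingale $S$ with an equivalent local martingale measure. The space $Y$ consists of the final values of the bounded wealth processes $X=X_0+\int H\,dS$ with $X_0\in\mathbb R$, and $\Pi(X_T)=X_0$.* □

Bounded local martingales are martingales. Hence in b) the rule $\Pi$ is well defined, and the density of every equivalent local martingale measure lies in $\mathcal M$.

**Definition 2** *The market has the stopping property if, for every $w\in Y$ with $\Pi(w)\ge0$, there is $w'\in Y$ with $0\le w'\le w^+$ and $\Pi(w')=\Pi(w)$.* □

**Proposition 3** *Complete markets and continuous markets have the stopping property.*

**Proof.** If $\Pi(w)=0$, take $w'=0$. Otherwise, in a complete market take $w'=w^+\Pi(w)/\Pi(w^+)$. In a continuous market, stop the wealth process when it first reaches zero. Its final value is either $0$ or $w>0$. □

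Stopping at zero is a familiar device. Delbaen and Schachermayer (1996) use an argument of this kind for the variance-optimal measure.

The index $\tilde N=\tilde N(\rho,\Pi)$ of BGO is the supremum of $-\rho(x-y)$ over non-negative $x,y\in Y$ with $\Pi(x)\le\Pi(y)\le1$. Put
$$K=\{x\in Y;\ x\ge0,\ \Pi(x)=1\}.$$
Adding the constants $1-\Pi(x)$ and $1-\Pi(y)$ to $x$ and $y$ cannot lower the objective. Therefore
$$\tilde N=\sup\{-\rho(x-y);\ x,y\in K\}\in[0,\infty].\tag{3}$$
The long and the short position, taken alone, have the values
$$\mu_\rho=\sup_{x\in K}\,(-\rho(x))\ge1,\qquad \beta_\rho=\inf_{y\in K}\rho(-y)\in[0,1].$$
Sub-additivity gives
$$\tilde N\ge\mu_\rho-\beta_\rho.\tag{4}$$
We say that $\rho$ *separates* in the market if (4) is an equality.

The couple $(\rho,\Pi)$ is *compatible*, or free of good deals, if $\rho(w)\ge0$ whenever $w\in Y$ and $\Pi(w)=0$. For such a $w$ we have $1+\varepsilon w\in K$ for small $\varepsilon>0$. Together with (3) and (4), this gives
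$$(\rho,\Pi)\text{ is compatible}\iff\tilde N=0\iff\mu_\rho=1.\tag{5}$$

**Remark 4** If $\rho$ is $L^2$-continuous, the value of (3) does not change when $K$ is replaced by its $L^2$-closure. In a complete market with $z_\Pi\in L^2$, truncation shows that this closure consists of all non-negative claims in $L^2$ with price one. Thus (3) is the index of BGO in their setting. □

We will use the following case of the minimax theorem of Fan (1953). Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If a real function on $\mathcal X\times\mathcal Y$ is affine in each variable and continuous in the first, then $\min_{\mathcal X}\sup_{\mathcal Y}=\sup_{\mathcal Y}\min_{\mathcal X}$.

## 3 Measuring the good deal size without completeness

### 3.1 Duality

For non-negative $z\in L^1$ put
$$\overline\pi(z)=\sup_{x\in K}\mathbb E(zx),\qquad\underline\pi(z)=\inf_{x\in K}\mathbb E(zx).$$
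By (1),
$$\underline\pi(z)\le\beta_\rho\le\mu_\rho\le\overline\pi(z),\qquad z\in\Delta_\rho.\tag{6}$$
We also need the set
$$\mathcal D=\Big\{g\in L^1;\ g\ge0,\ \inf_{q\in\mathcal M}\mathbb E((g-q)^+)=0\Big\}.$$
Since pay-offs are bounded, $\mathbb E(gx)\le1$ for all $g\in\mathcal D$ and $x\in K$.

Part b) of the next lemma is a version of the shortfall duality of Cvitanić (2000) and Föllmer and Leukert (2000). We derive it from the stopping property alone.

**Lemma 5** *Suppose that the market has the stopping property. Let $u\in L^1$, $u\ge0$, and $\mu>0$.*

*a) $\underline\pi(u)=\max\{\beta\ge0;\ \beta q\le u\text{ for some }q\in\mathcal M\}$.*

*b) We have*
$$\sup_{q\in\mathcal M}\mathbb E(\min\{\mu q,u\})=\inf_{x\in Y,\ x\ge0}\{\mu\Pi(x)+\mathbb E(u(1-x)^+)\}.\tag{7}$$

*c) If $\overline\pi(u)\le\mu$, then $u/\mu\in\mathcal D$.*

**Proof.** *a)* Clearly $\beta q\le u$ implies $\beta\le\underline\pi(u)$. Now let $\beta=\underline\pi(u)$. We may assume $\beta>0$. The stopping property gives $\beta\Pi(w)\le\mathbb E(uw^+)$ for all $w\in Y$. By the Hahn-Banach theorem, $\beta\Pi$ extends to a linear functional $\ell$ on $L^\infty$ with $\ell(w)\le\mathbb E(uw^+)$. This functional is positive and satisfies $\ell(1_A)\le\mathbb E(u1_A)$. Hence it is integration against a function $k$ with $0\le k\le u$, and $k/\beta\in\mathcal M$.

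*b)* For $x\ge0$ we have $\min\{\mu q,u\}\le\mu q\min\{x,1\}+u(1-x)^+$, which proves "$\le$".

For the converse, note that $\mathbb E(\min\{\mu q,u\})$ is the minimum of $\mathbb E(\mu qf+u(1-f))$ over the weak\*-compact set $\{0\le f\le1\}$. By the minimax theorem, there is such an $f$ for which the left side of (7) equals
$$\mu p+\mathbb E(u(1-f)),\qquad p=\sup_{q\in\mathcal M}\mathbb E(qf).$$

We claim that $f$ lies in the $L^1(q_0\mathbb P)$-closure of the convex set
$$\{w-g;\ w\in Y,\ \Pi(w)=p,\ g\in L^1(q_0\mathbb P),\ g\ge0\}.$$
Otherwise there is $k\in L^\infty$ such that $\mathbb E(q_0kf)$ exceeds the supremum of $\mathbb E(q_0k\,\cdot)$ over this set. Then $k\ne0$. Since the supremum is finite, $k\ge0$, and $\mathbb E(q_0kw)=0$ whenever $\Pi(w)=0$. So $q=q_0k/\mathbb E(q_0k)$ lies in $\mathcal M$ and $\mathbb E(qf)>p$, a contradiction.

There are therefore $w_n\in Y$ with price $p$ and $\mathbb E(q_0(f-w_n)^+)\to0$. Take $x_n\in Y$ with price $p$ and $0\le x_n\le w_n^+$. Then
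$$\mathbb E(q_0(w_n^+-x_n))=\mathbb E(q_0w_n^-)\le\mathbb E(q_0(f-w_n)^+)\to0.$$
Since $(f-x_n)^+\le(f-w_n)^++(w_n^+-x_n)$, the variables $(f-x_n)^+$ tend to zero in probability. They are bounded by one, so dominated convergence gives
$$\mathbb E(u(1-x_n)^+)\le\mathbb E(u(1-f))+\mathbb E(u(f-x_n)^+)\to\mathbb E(u(1-f)).$$
This proves "$\ge$".

*c)* For $x\in Y$, $x\ge0$, we have $\mu\Pi(x)\ge\mathbb E(ux)$. The right side of (7) is then at least $\mathbb E(u)$. Hence $\inf_q\mathbb E((u-\mu q)^+)=0$. □

**Theorem 6** *a) In every market,*
$$\tilde N=\min\{\overline\pi(z)-\underline\pi(z);\ z\in\Delta_\rho\}.\tag{8}$$

*b) Suppose that the market has the stopping property, and consider the problem*
$$\min\ \mu-\beta\quad\begin{cases}\beta q\le z\le\mu g\\ 0\le\beta\le1\le\mu\\ z\in\Delta_\rho,\ q\in\mathcal M,\ g\in\mathcal D.\end{cases}\tag{9}$$
*It is feasible if and only if $\tilde N<\infty$. In that case it is solvable and its value is $\tilde N$.*

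*c) In the setting of b), a couple $x,y\in K$ and a feasible point of (9) are both optimal if and only if*
$$\rho(x-y)=-\mathbb E(z(x-y)),\quad \mathbb E(gx)=1,\quad x(\mu g-z)=0,\quad y(z-\beta q)=0.$$

**Proof.** *a)* Apply the minimax theorem to $\mathbb E(z(x-y))$ on $\Delta_\rho\times K^2$.

*b)* For $x,y\in K$ and a feasible point of (9),
$$-\rho(x-y)\le\mathbb E(zx)-\mathbb E(zy)\le\mu\mathbb E(gx)-\beta\le\mu-\beta.\tag{10}$$
Conversely, let $\tilde N<\infty$ and let $z$ solve (8). Put $\mu=\overline\pi(z)$, $\beta=\underline\pi(z)$ and $g=z/\mu$. Lemma 5 gives $g\in\mathcal D$ and a $q\in\mathcal M$ with $\beta q\le z$. This point is feasible and has value $\tilde N$.

*c)* The conditions say that all the inequalities in (10) are equalities. □

**Remark 7** In a complete market $\mathcal D=\{0\le g\le z_\Pi\}$, and (9) is the dual problem of Theorem 13 in BGO, with $\lambda=\mu-\beta$. Their Assumption 3 is thus equivalent to $\tilde N<\infty$. Formula (8) identifies $\tilde N$ with the least spread of relative price changes needed to move the pricing rule into $\Delta_\rho$. Corollary 17c of BGO obtains this equality when the primal problem is solvable, and (8) shows that solvability is not needed. □

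### 3.2 The good deal size for the CVaR

In (9) the two bounds must hold for the same $z$. For the $CVaR$ this requirement turns out to cost nothing.

**Theorem 8** *Suppose that the market has the stopping property, and let $\rho=\rho_u$ with $\mathbb E(u)>1$. Put*
$$\Phi(\mu)=\sup_{q\in\mathcal M}\mathbb E(\min\{\mu q,u\}),\qquad\beta^*=\max\{\beta\in[0,1];\ \beta q\le u\text{ for some }q\in\mathcal M\}.$$

*a) The equation $\Phi(\mu)=1$ has a unique positive root $\mu^*$, and $\mu^*=\mu_\rho$.*

*b) $\beta^*=\beta_\rho$, and $\rho$ separates:*
$$\tilde N=\mu^*-\beta^*.\tag{11}$$

*c) $(\rho,\Pi)$ is compatible if and only if $\beta^*=1$. If $\beta^*=0$, then $\tilde N=\mu^*>1$.*

*d) Every solution of (9) satisfies $\mu=\mu^*$, $\beta=\beta^*$ and $z=\min\{\mu^*g,u\}$.*

**Proof.** *a)* By (7), $\Phi$ is concave and non-decreasing on $(0,\infty)$. Moreover $\Phi(\mu)\le\min\{\mu,\mathbb E(u)\}$, and $\Phi(\mu)\to\mathbb E(u)>1$ as $\mu\to\infty$ because $q_0>0$. Hence $\Phi$ is continuous, and strictly increasing as long as it is below $\mathbb E(u)$. So the root exists and is unique.

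Let $\mu>0$. By (2), $\mu_\rho\le\mu$ holds if and only if $s-\mathbb E(u(s-x)^+)\le\mu$ for all $s>0$ and $x\in K$. Dividing by $s$ and writing $x'=x/s$, this becomes
$$\mu\Pi(x')+\mathbb E(u(1-x')^+)\ge1$$
for all non-zero $x'\ge0$ in $Y$. The inequality also holds for $x'=0$. By (7) it is therefore equivalent to $\Phi(\mu)\ge1$. Thus $\mu_\rho=\mu^*$.

*b)* Lemma 5a gives $\beta^*=\min\{1,\underline\pi(u)\}$. We claim that, for all $x,y\in K$ and $s\in\mathbb R$,
$$s-\mathbb E(u(s-x+y)^+)\le\mu^*-\beta^*.\tag{12}$$
This is clear if $s\le0$. If $s>0$, the stopping property gives $w_1\in Y$ with
$$0\le w_1\le(s-x+y)^+,\qquad\Pi(w_1)=s.$$
The left side of (12) is at most $s-\mathbb E(uw_1)$.

If $s\le1$, then $w_1/s\in K$ yields $s-\mathbb E(uw_1)\le s(1-\beta^*)\le\mu^*-\beta^*$.

If $s>1$, we stop a second time. The claim $w_1-y$ has price $s-1>0$. It is at most $s$, because $w_1\le s+y$. So there is $w_2\in Y$ with
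$$0\le w_2\le(w_1-y)^+\le\min\{s,w_1\},\qquad\Pi(w_2)=s-1.$$
Then $x'=s-w_2$ and $y'=w_1-w_2$ belong to $K$, and $w_1=(s-x')^++y'$. By (2),
$$s-\mathbb E(uw_1)=s-\mathbb E(u(s-x')^+)-\mathbb E(uy')\le-\rho(x')-\underline\pi(u)\le\mu^*-\beta^*.$$
This proves (12), and (2) gives $\tilde N\le\mu^*-\beta^*$.

Finally, $\rho(-y)\le\mathbb E(uy)$ for $y\in K$ and $\beta_\rho\le1$, so $\beta_\rho\le\beta^*$. By (4),
$$\mu^*-\beta^*\le\mu_\rho-\beta_\rho\le\tilde N\le\mu^*-\beta^*.$$

*c)* If $\beta^*=1$, some $q\in\mathcal M$ lies in $\Delta_\rho$, and (8) gives $\tilde N=0$. If $\beta^*<1$, then $\tilde N>0$ by (11), and $\mu^*>1$ by (5).

*d)* By (6), every feasible point has $\mu\ge\overline\pi(z)\ge\mu^*$ and $\beta\le\underline\pi(z)\le\beta^*$. By (11), a solution has equality in both. Moreover $z\le\min\{\mu^*g,u\}$, and the definition of $\mathcal D$ gives
$$\mathbb E(\min\{\mu^*g,u\})\le\Phi(\mu^*)=1=\mathbb E(z).$$
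So the two variables coincide. □

**Remark 9** In a complete market with unbounded $z_\Pi$, the $CVaR_\alpha$ has $\beta^*=0$, and we recover the formulas of Theorem 19 in BGO. The compatibility criterion in c) agrees with that of Cherny (2008). The main new statement is (11). □

### 3.3 The risk measures which separate

Put $c(A)=\rho(-1_A)=\max\{z(A);\ z\in\Delta_\rho\}$. This set function is monotone and sub-additive, and $c\ge\mathbb P$. Since weakly compact subsets of $L^1$ are uniformly integrable, $c(A)\to0$ as $\mathbb P(A)\to0$. By Schmeidler (1986), $\rho$ is additive on comonotone couples if and only if
$$\rho(-f)=\int_0^\infty c(f>t)\,dt,\qquad f\in L^\infty,\ f\ge0.\tag{13}$$
Every $\rho_u$ has this property, with $c(A)=\min\{\mathbb E(u1_A),1\}$.

Part a) below is related to the theorem of Huber and Strassen (1973), which links least favorable pairs with 2-alternating capacities. Parts b) and c) show that Theorem 8b cannot be extended to all continuous markets for any other non-linear risk measure, nor to all markets for the $CVaR$.

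**Theorem 10** *Let $(\Omega,\mathcal F,\mathbb P)$ be the unit interval with Lebesgue measure.*

*a) $\rho$ separates in every complete market if and only if it is comonotone additive. In that case, with $A$ running over the non-null events,*
$$\tilde N=\sup_A\frac{1-c(A^c)}{\Pi(1_A)}-\inf_A\frac{c(A)}{\Pi(1_A)}.\tag{14}$$

*b) $\rho$ separates in every continuous market if and only if $\rho=\rho_u$ for some $u\in L^1$, $u\ge1$.*

*c) $\rho$ separates in every market if and only if $\rho=-\mathbb E$.*

**Proof.** *Step 1. Sufficiency.* The functional $-\mathbb E$ is linear, so it always separates. Theorem 8 covers the other $\rho_u$.

Let the market be complete and $\rho$ comonotone additive. For $x,y\in K$ with $w=x-y\ne0$, put $t=\Pi(w^+)=\Pi(w^-)\in(0,1]$. Since $w^+$ and $-w^-$ are comonotone,
$$-\rho(w)=-\rho(w^+)-\rho(-w^-)\le t(\mu_\rho-\beta_\rho).$$
So $\rho$ separates. For $x\in K$, formula (13) and translation invariance give $\rho(\pm x)=\int_0^\infty\rho(\pm1_{\{x>s\}})\,ds$, while $\int_0^\infty\Pi(1_{\{x>s\}})\,ds=1$. Hence $\mu_\rho$ and $\beta_\rho$ can be computed on the claims $1_A/\Pi(1_A)$, which gives (14).

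*Step 2. Test markets.* Let $\mathbb P(F)<1$, and let $q$ be a density with $\{q>0\}=F^c$. Consider
$$Y=\{y\in L^\infty;\ y=\mathbb E(qy)\text{ on }F\},\qquad\Pi(y)=\mathbb E(qy).$$
In this market every purchase is refunded if $F$ occurs. It is complete when $F=\varnothing$.

It is always a continuous market. Indeed, all standard atomless probability spaces are isomorphic modulo null sets. So $(F^c,q\mathbb P)$ carries a Brownian motion $(W_t)_{t\le T/2}$ which generates its $\sigma$-algebra. Let the filtration be trivial before $T/2$, reveal $F$ at $T/2$, and afterwards also reveal $S_t=1_{F^c}W_{(t-T/2)^+}$. Then $S$ is a martingale under the strictly positive density $\mathbb P(F^c)q+1_F$. By Itô's representation theorem, the final values of the bounded wealth processes are exactly the elements of $Y$.

Now fix $z_1,z_2\in\Delta_\rho$, an event $B\subset F^c$ and $\varepsilon\in(0,1)$. Define two strictly positive elements of $\Delta_\rho$ by
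$$\zeta_1=(1-\varepsilon^2)z_1+\varepsilon^2,\qquad\zeta_2=(1-\varepsilon)z_2+\varepsilon\zeta_1.$$
Define $q$ by
$$aq=\zeta_21_B+\varepsilon\zeta_11_{(B\cup F)^c},$$
where $a$ is the normalizing constant. On $F^c$ we have $\varepsilon\zeta_1\le aq\le\zeta_2$, so $0<a\le1$. Elements of $K$ equal one on $F$, so (6) yields
$$\mu_\rho\le a/\varepsilon+\zeta_1(F),\qquad\beta_\rho\ge a+\zeta_2(F).$$

Suppose that $\rho$ separates in this market, and let $z$ solve (8). By (6), $\overline\pi(z)=\mu_\rho$ and $\underline\pi(z)=\beta_\rho$. For every non-null $D\subset F^c$, the claim $1_D/q(D)+1_F$ lies in $K$. Therefore
$$a+\zeta_2(F)\le\frac{z(D)}{q(D)}+z(F)\le\frac a\varepsilon+\zeta_1(F).\tag{15}$$

*Step 3. Necessity in a).* Let $w\in L^\infty$. Take $F=\varnothing$ and $B=\{w<0\}$. Let $z_1$ minimize $\mathbb E(zw^+)$ and let $z_2$ maximize $\mathbb E(zw^-)$ over $\Delta_\rho$. By (15), $z\ge\zeta_2$ on $B$ and $z\le\zeta_1$ outside $B$. Hence
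$$-\rho(w)\le\mathbb E(zw)\le\mathbb E(\zeta_1w^+)-\mathbb E(\zeta_2w^-).$$
Letting $\varepsilon\to0$ and using sub-additivity, we obtain $\rho(w)=\rho(w^+)+\rho(-w^-)$. For $w=t-f$ this reads
$$\rho(-f)=\rho(-\min\{f,t\})+\rho(-(f-t)^+).$$
Induction on the number of values gives (13) for simple $f$. Uniform approximation gives it in general.

*Step 4. Necessity in b).* The markets of Step 3 are continuous, so (13) holds. Consequently, for any two nested events, some element of $\Delta_\rho$ attains $c$ on both: take a maximizer for the sum of their indicators.

We claim that
$$c(M\cup F)=c(M)+c(F)\quad\text{if }M\cap F=\varnothing\text{ and }c(M\cup F)<1.\tag{16}$$
Take a non-null event $B$ outside $M\cup F$, so small that $c(B\cup M\cup F)<1$. Put $A=(B\cup M\cup F)^c$. Let $z_1$ attain $c$ on $B\cup M$ and on $A^c$, and let $z_2$ attain $c$ on $B$ and on $B\cup F$. The density $z$ of Step 2 satisfies
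$$z(A)\ge z_1(A)>0,\qquad z(B)\le z_2(B).$$
Since $\zeta_1(A)\le z_1(A)+\varepsilon^2$, $\zeta_2(B)\ge(1-\varepsilon)z_2(B)$ and $a\le1$, we get
$$\frac{z(A)}{q(A)}=\frac{a\,z(A)}{\varepsilon\zeta_1(A)}\ge\frac a\varepsilon-\frac{\varepsilon}{z_1(A)},\qquad\frac{z(B)}{q(B)}=\frac{a\,z(B)}{\zeta_2(B)}\le a+\frac\varepsilon{1-\varepsilon}.$$
Using (15) with $D=B$ and with $D=A$,
$$\zeta_2(F)-\frac\varepsilon{1-\varepsilon}\le z(F)\le\zeta_1(F)+\frac\varepsilon{z_1(A)}.$$
As $\varepsilon\to0$ this gives $z_2(F)\le z_1(F)$, that is,
$$c(B\cup F)-c(B)\le c(B\cup M\cup F)-c(B\cup M).$$
Letting $\mathbb P(B)\to0$ gives $c(M)+c(F)\le c(M\cup F)$. Sub-additivity completes the proof of (16).

Take a finite partition $(\Omega_i)$ of $\Omega$ with $c(\Omega_i)<1$, and put $\nu(D)=\sum_ic(D\cap\Omega_i)$. By (16), $\nu$ is finitely additive. Also $\nu(D)\to0$ as $\mathbb P(D)\to0$, and $\nu\ge c\ge\mathbb P$. So $\nu$ is a finite measure with $d\nu/d\mathbb P=u\ge1$. If $c(D)<1$, then (16) gives $c(D)=\nu(D)$. Hence $c=\min\{\nu,1\}$, and (13) shows that $\rho=\rho_u$.

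*Step 5. Necessity in c).* By b), $\rho=\rho_u$. Suppose that $\mathbb E(u)>1$. Put $\nu=u\mathbb P$, $\delta=\frac12\min\{1,\mathbb E(u)-1\}$ and $\varepsilon=\delta/60$. Take a partition $D_0,D_1,D_2$ of $\Omega$ with
$$\nu(D_0)=1-\delta,\qquad\nu(D_1)=\nu(D_2)\ge\delta.$$
Take disjoint $E_1,E_2,E_3\subset D_0$, each of $\nu$-measure $\varepsilon$. Let the market be spanned by $1$ and by the two zero-price claims
$$w_1=1_{D_1}+4\cdot1_{E_1}-1_{E_2},\qquad w_2=1_{D_2}-4\cdot1_{E_3}.$$
They have disjoint supports and each takes both signs, so Assumption 2 holds. Moreover,
$$K=\{1+t_1w_1+t_2w_2;\ -\tfrac14\le t_1\le1,\ -1\le t_2\le\tfrac14\}.$$

The set $\Delta_\rho$ contains densities for which $(z(D_1),z(D_2))$ equals $(\delta,0)$ and $(0,\delta)$. Thus
$$-\rho(t_1w_1+t_2w_2)\le\delta\min\{t_1,t_2\}+9\varepsilon,\qquad|t_1|,|t_2|\le1.$$
It follows that $\mu_\rho-1$ and $1-\beta_\rho$ are both at most $\delta/4+9\varepsilon$. On the other hand, $z(D_1\cup D_2)\ge\delta$ for every $z\in\Delta_\rho$. Taking $x=1+w_1$ and $y=1-w_2$ gives
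$$\tilde N\ge\delta-9\varepsilon>\delta/2+18\varepsilon\ge\mu_\rho-\beta_\rho.$$
So $\rho$ does not separate. Hence $\mathbb E(u)=1$ and $u=1$. □

### 3.4 Compatibility between the CVaR and diffusion models

Put $m=\inf_{y\in K}\mathbb E(y)$. In a market with the stopping property, Lemma 5a gives $1/m=\min_{q\in\mathcal M}\|q\|_\infty$, where $1/0=\infty$. For the $CVaR_\alpha$ we therefore have
$$\beta^*=\min\{1,\ m/(1-\alpha)\}.\tag{17}$$
We now compute $m$.

**Assumption 3** *The market is continuous, with strictly positive prices satisfying*
$$\frac{dS^i_t}{S^i_t}=\theta_i(V_t)\,dt+\sigma_i(V_t)\,dW_t\quad(i=1,\dots,d),\qquad dV_t=b(V_t)\,dt+a(V_t)\,dW_t.$$
*Here $W$ is a multidimensional Brownian motion. The factor process $V$ starts at $v_0$ and stays in an open connected set $O\subset\mathbb R^n$. The coefficients are of class $C^1$ on $O$.* □

Let $\sigma$ be the matrix with rows $\sigma_i$. Then $C=a\sigma^\top$ is the $n\times d$ matrix of covariances between factors and returns. Let $L=b\cdot\nabla+\frac12\operatorname{tr}(aa^\top\nabla^2)$ be the generator of $V$. For a function $\psi(t,v)$ put
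$$\mathcal H\psi=\partial_t\psi+L\psi+\tfrac12|a^\top\nabla\psi|^2,\qquad\mathcal J\psi=\theta+C^\top\nabla\psi.$$

The next lemma is a verification argument in the style of stochastic control.

**Lemma 11** *Under Assumption 3, let $0<t_1\le T$ and $\delta>0$. Let $\gamma:[0,t_1]\to O$ be continuous, with $\gamma(0)=v_0$, and suppose that the tube*
$$\Gamma=\{(t,v);\ 0\le t\le t_1,\ |v-\gamma(t)|\le\delta\}$$
*lies in $[0,t_1]\times O$. Suppose that $\psi\in C^{1,2}([0,t_1]\times O)$ satisfies:*

*i) $\psi\ge0$ at the points of $\Gamma$ where $t=t_1$ or $|v-\gamma(t)|=\delta$;*

*ii) $\mathcal H\psi<0$ at the points of $\Gamma$ where $\mathcal J\psi=0$.*

*Then $m\le e^{\psi(0,v_0)}$.*

**Proof.** On the compact set $\Gamma\cap\{\mathcal H\psi\ge0\}$, the function $|\mathcal J\psi|$ is bounded away from zero. Hence $\mathcal H\psi-\ell|\mathcal J\psi|^2\le0$ on $\Gamma$ for some constant $\ell>0$.

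Let $\tau$ be the minimum of $t_1$ and the first time at which $|V_t-\gamma(t)|=\delta$. Start with one dollar, invest the proportions $-\ell\mathcal J\psi(t,V_t)$ in the risky assets until $\tau$, and hold cash afterwards. The wealth $X$ is positive. By Itô's formula, before $\tau$ the process $X_te^{\psi(t,V_t)}$ has drift
$$X_te^{\psi}\,(\mathcal H\psi-\ell|\mathcal J\psi|^2)\le0.$$
Stopped at $\tau$, it is thus a positive supermartingale. By i),
$$\mathbb E(X_\tau)\le\mathbb E\big(X_\tau e^{\psi(\tau,V_\tau)}\big)\le e^{\psi(0,v_0)}.$$

The coefficients of $dX/X$ are bounded, so $\sup_tX_t$ is integrable. Stopping $X$ at the levels $2,3,\dots$ gives elements of $K$ whose expectations tend to $\mathbb E(X_\tau)$. □

**Theorem 12** *Suppose that Assumption 3 holds.*

*a) Let $C$ have rank $n$ throughout $O$. If there is no $h\in C^2(O)$ with*
$$\theta=C^\top\nabla h,\tag{18}$$
*then $m=0$.*

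*b) Let $C$ have rank $n$ throughout $O$, and let $h\in C^2(O)$ satisfy (18). Put $G=Lh-\frac12|a^\top\nabla h|^2$. Then, with $e^{-\infty}=0$,*
$$m=\exp\Big(\inf_Oh-h(v_0)-T\sup_OG\Big).\tag{19}$$
*If $m>0$, then*
$$Z=\exp\Big(h(v_0)-h(V_T)+\int_0^TG(V_t)\,dt\Big)\tag{20}$$
*is the density of an equivalent local martingale measure, and it has the least supremum norm in $\mathcal M$.*

*c) If $C=0$ near $v_0$ and $\theta(v_0)\ne0$, then $m=0$.*

**Proof.** *a)* Put $\eta=(CC^\top)^{-1}C\theta$, which is a $C^1$ vector field on $O$. Let $\gamma:[0,1]\to O$ be a $C^1$ path starting at $v_0$. Let $f\in C^1[0,1]$ satisfy $f(1)>0$ and
$$f'(s)+\eta(\gamma(s))\cdot\gamma'(s)<0\quad\text{whenever }\theta=C^\top\eta\text{ at }\gamma(s).\tag{21}$$
We claim that $m\le e^{f(0)}$.

Choose $\delta>0$ such that the tube of radius $\delta$ around $\gamma$ lies in $[0,1]\times O$. Put
$$\varphi(s,v)=f(s)-\eta(\gamma(s))\cdot(v-\gamma(s))+\Lambda|v-\gamma(s)|^2.$$
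For large $\Lambda$, the function $\varphi$ is non-negative on the lateral boundary of the tube. It is also non-negative at $s=1$, where it is at least $f(1)-|\eta(\gamma(1))|^2/(4\Lambda)$. Take $\Lambda$ so large that, in addition, $2\Lambda$ exceeds the norm of the derivative of $\eta$ on the tube.

Suppose that $\mathcal J\varphi=0$ at a point $(s,v)$ of the tube. Multiplying by $(CC^\top)^{-1}C$ gives
$$\eta(v)-\eta(\gamma(s))+2\Lambda(v-\gamma(s))=0,$$
and therefore $v=\gamma(s)$. At such a point $\mathcal J\varphi=\theta-C^\top\eta$, so (21) applies and gives $\partial_s\varphi=f'+\eta\cdot\gamma'<0$.

Now put $\psi(t,v)=\varphi(t/t_1,v)$. This change multiplies the time derivative by $1/t_1$ and leaves the other terms of $\mathcal H$ and $\mathcal J$ unchanged. The zero set of $\mathcal J\varphi$ in the tube is compact, so condition ii) of Lemma 11 holds for small $t_1$. The lemma, applied to the path $\gamma(t/t_1)$, proves the claim.

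Assume now that $m>0$. If $\theta\ne C^\top\eta$ at some point, choose a path which ends there. Then (21) imposes no restriction near $s=1$, so $f(0)$ can be made arbitrarily negative. This contradicts $m>0$. Hence $\theta=C^\top\eta$ on $O$.

Next take $f(s)=\varepsilon(2-s)+\int_s^1\eta(\gamma)\cdot\gamma'$ and let $\varepsilon\to0$. We obtain $\log m\le\int_\gamma\eta$ for every $C^1$ path starting at $v_0$. By reparametrization, the same holds for piecewise $C^1$ paths. A loop at $v_0$ can be run any number of times in either direction, so its integral must vanish. Thus $\eta=\nabla h$ for some $h\in C^2(O)$, and (18) holds.

*b)* Let $\gamma:[0,T]\to O$ be a $C^1$ path starting at $v_0$, and fix a tube around it. For $\varepsilon>0$ put
$$\psi(t,v)=h(\gamma(T))+\varepsilon+\int_t^T\big(\varepsilon-G(\gamma(s))\big)\,ds-h(v)+\Lambda|v-\gamma(t)|^4.$$
Since $\psi(T,\gamma(T))=\varepsilon>0$, condition i) of Lemma 11 holds for large $\Lambda$. By (18),
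$$\mathcal J\psi=4\Lambda|v-\gamma(t)|^2\,C^\top(v-\gamma(t)).$$
As $C^\top$ is injective, this vanishes only when $v=\gamma(t)$. There the quartic term has zero first and second derivatives, so
$$\mathcal H\psi=G-\varepsilon-Lh+\tfrac12|a^\top\nabla h|^2=-\varepsilon.$$
Applying Lemma 11 and letting $\varepsilon\to0$,
$$m\le\exp\Big(h(\gamma(T))-h(v_0)-\int_0^TG(\gamma(t))\,dt\Big).$$

Fix $v',v''\in O$. Let $\gamma$ run along a fixed curve from $v_0$ to $v'$, rest there, and finally run along a fixed curve to $v''$. As the time spent on the two curves tends to zero, the integral tends to $TG(v')$. Since $v'$ and $v''$ are arbitrary, this proves "$\le$" in (19).

It remains to treat the case where the right side $m_0$ of (19) is positive. By Itô's formula, the stochastic exponential of $-\int\nabla h(V)^\top a(V)\,dW$ equals
$$\exp\Big(h(v_0)-h(V_t)+\int_0^tG(V_s)\,ds\Big).$$
This process is bounded on $[0,T]$, so it is a martingale, and its final value is $Z\le1/m_0$. By Girsanov's theorem, the returns have drift $\theta-C^\top\nabla h=0$ under $Z\mathbb P$. Hence $Z\in\mathcal M$, and $\mathbb E(y)\ge m_0\mathbb E(Zy)=m_0$ for all $y\in K$. So $m=m_0$, and $Z$ attains the least possible norm $1/m$.

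*c)* Take the constant path $\gamma=v_0$ and a small $\delta$. For $j>0$ put
$$\psi(t,v)=j\big(t/T-1+|v-v_0|^2/\delta^2\big).$$
On the tube $\mathcal J\psi=\theta\ne0$, so Lemma 11 gives $m\le e^{-j}$ for every $j$. □

Densities of the form (20) are the classical exponential changes of measure for Markov processes (Palmowski and Rolski, 2002). The content of Theorem 12 is that no SDF has a smaller bound. Hobson (2004) studied the minimization of finite moments of the SDF in correlated stochastic volatility models. Formula (19) solves the corresponding problem for the supremum norm.

**Corollary 13** *Under Assumption 3, let $\rho=CVaR_\alpha$ with $\alpha\in(0,1)$, and put $\alpha^*=1-m$.*

*a) $(\rho,\Pi)$ is compatible if and only if $\alpha\ge\alpha^*$. If $\alpha<\alpha^*$, then*
$$\tilde N>\frac{\alpha^*-\alpha}{1-\alpha}.$$

*b) In the setting of Theorem 12b, suppose that $m>0$ and that $h$ does not attain its infimum. Then $0<\alpha^*<1$, and*
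$$\tilde N=(1+o(1))\,\frac{\alpha^*-\alpha}{1-\alpha^*}\qquad\text{as }\alpha\uparrow\alpha^*.$$

**Proof.** *a)* Combine (17), Theorem 8 and (5).

*b)* By (19) and (20), $mZ<1$. Taking expectations gives $m<1$. For $\alpha<\alpha^*$ put $t=1-\beta^*=(\alpha^*-\alpha)/(1-\alpha)$, so that $1/(1-\alpha)=(1-t)/m$. Fix $\varepsilon>0$ and let $\mu=1+\varepsilon t$. Then
$$\Phi(\mu)\ge\mu-\mathbb E\Big(\Big(\mu Z-\frac{1-t}m\Big)^+\Big)\ge1+\varepsilon t-\frac{(1+\varepsilon)t}m\,\mathbb P\Big(mZ>\frac{1-t}{1+\varepsilon t}\Big).$$
The last probability tends to zero with $t$. For small $t$ we thus have $\mu^*\le1+\varepsilon t$, and (11) gives $t\le\tilde N\le(1+\varepsilon)t$. □

## 4 Some actuarial and financial implications

Consider an insurer or an investor with final wealth $w_0\in L^\infty$, who may add a zero-price position with short sales of at most $j>0$ dollars. The lowest reachable risk is $R(j)=\inf_{x,y\in K}\rho(w_0+j(x-y))$. If $\tilde N<\infty$, sub-additivity gives
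$$-\rho(-w_0)\le R(j)+j\tilde N\le\rho(w_0).$$
So $\tilde N$ is the asymptotic rate at which the capital requirement falls as the limit $j$ is relaxed. The following examples show why this rate should be computed in the market that is actually traded.

### 4.1 Completing the market

**Example 14** Let $\rho=CVaR_\alpha$ and let $\varepsilon>0$ be small. Consider a trinomial model whose states $A$, $B$ and $F$ have probabilities $\alpha+\varepsilon$, $\varepsilon^2$ and $1-\alpha-\varepsilon-\varepsilon^2$. The only risky security has gain $1_A-1_B$. Every $z\in\Delta_\rho$ satisfies
$$z(A)\ge\frac\varepsilon{1-\alpha},\qquad z(B)\le\frac{\varepsilon^2}{1-\alpha},$$
and some $z$ attains both bounds. Since $\overline\pi(z)-\underline\pi(z)=2|z(A)-z(B)|$, formula (8) gives
$$\tilde N=\frac{2(\varepsilon-\varepsilon^2)}{1-\alpha}.$$

Now complete the market with any strictly positive SDF $q$. Then $q(A)=q(B)$, and every feasible point of (9) in the completed market satisfies
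$$\beta q(B)\le z(B)\le\varepsilon z(A)\le\varepsilon\mu q(A).$$
Hence $\mu-\beta\ge1-\varepsilon$. The true index tends to zero with $\varepsilon$, while every completion has an index of at least $1-\varepsilon$. □

### 4.2 Stochastic volatility

In the next examples only cash and one stock are traded, and $O=(0,\infty)$. The Brownian motions $W^S$ and $W^V$ have correlation $\chi$, and $\kappa,\bar v,\xi>0$.

**Example 15** *(Heston model with a linear premium.)* Let
$$dS/S=\lambda V\,dt+\sqrt V\,dW^S,\qquad dV=\kappa(\bar v-V)\,dt+\xi\sqrt V\,dW^V,$$
with $\lambda\ne0$ and $2\kappa\bar v\ge\xi^2$. Small exponential moments of $V_t$ are bounded on $[0,T]$. Novikov's criterion, applied on short intervals, therefore gives an equivalent local martingale measure.

If $\chi=0$, then $m=0$ by Theorem 12c. Otherwise $C=\chi\xi v$, and
$$h=kv,\qquad k=\frac\lambda{\chi\xi},\qquad G=k\kappa\bar v-\big(k\kappa+\tfrac12k^2\xi^2\big)v.$$
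If $k<0$, then $\inf h=-\infty$ and again $m=0$. Thus for $\lambda\chi\le0$ the index exceeds one at every confidence level. For $\lambda\chi>0$, good deals are absent exactly when
$$\alpha\ge1-\exp\Big(-\frac{\lambda(v_0+\kappa\bar vT)}{\chi\xi}\Big).\qquad\square$$

**Example 16** *(Constant premium and negative correlation.)* Let $r>0$, $\chi<0$ and $k=r/(|\chi|\xi)$. In the $3/2$ model,
$$dS/S=r\,dt+\sqrt V\,dW^S,\qquad dV=\kappa V(\bar v-V)\,dt+\xi V^{3/2}\,dW^V.$$
Here $C=\chi\xi v^2$, $h=k/v$ and $G=k(\kappa+\xi^2)-(k\kappa\bar v+\frac12k^2\xi^2)/v$. Hence
$$\alpha^*=1-\exp\big(-k/v_0-k(\kappa+\xi^2)T\big).$$

In the log-normal volatility model, $dS/S=r\,dt+V\,dW^S$ and $dV=\xi V\,dW^V$. Again $h=k/v$, and now $G=\xi^2(h-h^2/2)$. Hence
$$\alpha^*=1-\exp\big(-k/v_0-\xi^2T/2\big).$$
In both models the construction of (20) provides the martingale measure required by Assumption 3, and Corollary 13b applies.

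As an illustration, take the $3/2$ model with $r=5\%$, $\chi=-0.7$, $\xi=8$, $\kappa=20$, $v_0=0.04$ and $T=1$. Then $\alpha^*=1-e^{-109/112}\approx62.2\%$. There are no good deals at the usual regulatory confidence levels. □

Remark 16 of BGO lists continuous time stochastic volatility models among those which are incompatible with the $CVaR$. That conclusion is correct once an unbounded SDF has been selected. Examples 15 and 16 show that the dynamics of the stock need not force such a selection.

## 5 Conclusion

The duality theory of the good deal index extends from complete markets to all markets with the stopping property, including continuous markets with an equivalent local martingale measure. For the $CVaR$, the index is the difference between a long and a short value. Under Assumption 1 and on a standard atomless space, only the measures $\rho_u$ have this property in all continuous markets.

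In full rank factor diffusions the short value is explicit, and it determines the confidence level at which good deals disappear. We have not obtained a closed form for the long value in these models. Apart from the uncorrelated case, we have not treated factor-return covariance matrices of deficient rank.
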